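# Why Are the Source Weights One-Hot? Weighted Joint Optimal Transport in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

MSDA-WJDOT weights several source domains by minimizing an unregularized Optimal Transport (OT) cost to a target sample. On high-dimensional features it has been observed to put all the weight on one source. This paper asks whether dimension alone can cause this, and which source is then selected. We study embeddings made of a signal and of many Gaussian nuisance coordinates with covariance $\Sigma$. When the sources are much larger than the target sample, of size $N_T$, we prove that the unregularized objective converges, up to a constant, to an *entropic* OT cost on the signal. Its temperature is proportional to $\|\Sigma\|_F/\sqrt{\log N_T}$. We derive a sharp criterion for the weights to be exactly one-hot. A source with exactly the target's distribution can receive weight zero until $N_T$ is exponential in $\|\Sigma\|_F^2$. When the target is the much larger sample, no weight vanishes. The main tool is a finite-sample extension of the Gumbel-max identity to transport with arbitrary costs and marginals.

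## 1 Introduction

In multi-source domain adaptation (MSDA), a classifier for an unlabelled *target* domain is learned from several labelled *source* domains. The method MSDA-WJDOT of Turrisi et al. (2022) learns the classifier together with convex weights on the sources. The weights are also offered as an interpretable measure of how related each source is to the target.

In the low-dimensional simulations of that paper, neighbouring sources share the weight. On Caltech-Office, with 4096-dimensional features, the weight vector is one-hot in all four tasks. The authors take this to suggest that one source suffices.

That reading presumes that the empirical problem resembles the population problem. Existing guarantees for transport-based weights (Bigot et al., 2022) concern fixed dimension $d$, and rates such as $n^{-2/d}$ do not tend to zero when $\log n\ll d$. We therefore ask what the weights converge to in high dimension, and when they are exactly one-hot.

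**Contributions** We first show that perturbing a cost matrix by independent Gumbel variables turns exact OT into entropic OT, in expectation and up to an explicit error (Theorem 1). We then prove that nuisance coordinates act as such a perturbation. This holds although the perturbations are dependent, and their matrix may have rank only polylogarithmic in the sample size.

This identifies the limit of the MSDA-WJDOT objective when either sample is much larger than the other, and brackets the objective otherwise (Theorem 2). Finally, we control the dual variables and determine which weights vanish exactly (Theorem 3).

**Notations** $\Delta^J$ is the simplex, with vertices $e_1,\dots,e_J$. We write $\mathrm{Ent}(\nu)=-\sum_k\nu_k\log\nu_k$, and "unif" for the uniform probability vector. A standard Gumbel variable has distribution function $\exp(-e^{-t})$ and mean $\gamma$, Euler's constant. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|$.

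## 2 Optimal Transport and Source Weighting

We recall the two transport costs that will be compared, and then the weighting method.

**Optimal Transport** Let $\Pi(p,\mu)$ be the set of couplings of $p$ and $\mu$. For a cost $c$ and a temperature $\varepsilon>0$, set
$$W_c(p,\mu)=\min_{\pi\in\Pi(p,\mu)}\int c\,d\pi,\qquad W_c^\varepsilon(p,\mu)=\min_{\pi\in\Pi(p,\mu)}\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,p\otimes\mu).$$
We use the following standard facts for continuous costs on compact spaces (Feydy et al., 2019; Nutz, 2021). The Schrödinger system
$$\varphi=-\varepsilon\log\int e^{(\psi-c)/\varepsilon}d\mu,\qquad \psi=-\varepsilon\log\int e^{(\varphi-c)/\varepsilon}dp,\tag{1}$$
imposed at every point, has a solution that is unique up to $(\varphi+t,\psi-t)$. It maximizes the dual problem, and $W_c^\varepsilon=\int\varphi\,dp+\int\psi\,d\mu$. The potentials inherit the modulus of continuity and the oscillation bound of $c$. The map $p\mapsto W_c^\varepsilon(p,\mu)$ is convex, with derivative $\varphi$.

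**MSDA-WJDOT** There are $J$ sources with $N$ labelled points each, and a target with $N_T$ unlabelled points. Let $\hat p_{S,j}$ be the empirical source distributions, and $\hat p_T^f$ the empirical target distribution labelled by a classifier $f\in\mathcal H$. With $D(x,y;x',y')=\beta\|x-x'\|^2+L(y,y')$, the method solves
$$\min_{\alpha\in\Delta^J,\ f\in\mathcal H}\ \widehat W(\alpha,f),\qquad \widehat W(\alpha,f)=W_D\Big(\sum_j\alpha_j\hat p_{S,j},\ \hat p_T^f\Big).\tag{2}$$
Throughout, $(\hat\alpha,\hat f)$ is any global minimizer.

## 3 Source Weights in High Dimension

We first identify the objective, then deduce the support of $\hat\alpha$, and finally discuss earlier work.

### 3.1 Limit of the Objective

The mechanism is easiest to see when the entries of the cost matrix are perturbed independently.

**Theorem 1.** *Let $C$ be any real $R\times n$ matrix, let $m\in\Delta^R$ and $\nu\in\Delta^n$, and let $G$ have independent standard Gumbel entries. Then*
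$$0\ \le\ \mathbb E\,W_{C-G}(m,\nu)-\big[W^1_C(m,\nu)-\mathrm{Ent}(\nu)-\gamma\big]\ \le\ (n-1)\max_i m_i .$$

The error does not depend on $C$ or $\nu$. The proof computes the exact joint law of the optimal basis and the optimal dual variables. All proofs are in the supplementary material.

In Problem (2) the perturbation comes from the embedding itself.

**Definition 1 (Nuisance model).** All sample points are independent, and each embedding has the form $x=(u,z)$.

- The *signal* $u$ lies in a compact Euclidean set, and the label $y$ in a finite set. The pair $\zeta=(u,y)$ has law $p_j$ in source $j$. The target signal $u'$ has law $\mu_T$.
- The *nuisance* $z\in\mathbb R^d$ is independent of the signal and label. It has law $\mathcal N(0,\Sigma)$ in the target and $\mathcal N(0,\sigma_j^2\Sigma)$ in source $j$, where $\sigma_j^2=1+\tau_j/(\beta\operatorname{tr}\Sigma)$.
- Classifiers read the signal. The costs $c_f(\zeta,u')=\beta\|u-u'\|^2+L(y,f(u'))$, for $f\in\mathcal H$, form a compact set of continuous functions with values in $[0,B]$.

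Only $d$, $\Sigma$, $N$ and $N_T$ vary. The case $\tau=0$, in which all domains have the same nuisance, is included.

**Definition 2 (Effective temperature).** Let $n_0=\min(N,N_T)\to\infty$. The model has effective temperature $\varepsilon\in(0,\infty)$ if
$$\beta\|\Sigma\|_F\sqrt{\frac{2}{\log n_0}}\to\varepsilon\qquad\text{and}\qquad \frac{\|\Sigma\|_F^2}{\|\Sigma\|^2}\gg(\log n_0)^3 .$$

For isotropic nuisance, the second condition is $d\gg(\log n_0)^3$. It allows sample sizes far larger than the dimension. From now on we assume Definitions 1 and 2, and we set
$$p_\alpha=\sum_j\alpha_jp_j,\qquad \mathcal E(\alpha,f)=W^\varepsilon_{c_f}(p_\alpha,\mu_T)+\sum_j\alpha_j\tau_j .$$

**Theorem 2.** *There is a deterministic sequence $Z$, independent of $(\alpha,f)$, such that the following bounds hold uniformly on $\Delta^J\times\mathcal H$.*

*(a) If $N_T\le JN$, then*
$$-o_P(1)\le \widehat W(\alpha,f)-Z-\mathcal E(\alpha,f)\le \varepsilon\,\frac{N_T}{N}\max_j\alpha_j+o_P(1).$$

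*(b) If $N_T\ge JN$, then*
$$-o_P(1)\le \widehat W(\alpha,f)-Z-\mathcal E(\alpha,f)-\varepsilon\,\mathrm{KL}(\alpha\,\|\,\mathrm{unif})\le \varepsilon\,\frac{JN}{N_T}+o_P(1).$$

An exact OT solver thus minimizes a regularized objective. The temperature depends on the smaller sample only, so enlarging the larger one does not lower it.

### 3.2 Support of the Weights

Convergence of the objective can show that a weight is small, but not that it is zero. For that we need the derivatives. Let $\varphi_{\alpha,f}$ solve (1) for $(p_\alpha,\mu_T,c_f)$, and define the *score* of source $j$ by
$$\rho_j(\alpha,f)=\tau_j+\int\varphi_{\alpha,f}\,dp_j .$$
Differences of scores are the directional derivatives of $\mathcal E$ in $\alpha$.

**Theorem 3.**

*(i) Let $N/N_T\to\infty$. If $\rho_j>\min_l\rho_l$ at every minimizer of $\mathcal E$, then $\mathbb P(\hat\alpha_j=0)\to1$.*

*(ii) Let $N/N_T\to\infty$ and $\mathcal H=\{f\}$. Then*
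$$\mathbb P(\hat\alpha=e_1)\to\begin{cases}1&\text{if }\rho_j(e_1,f)>\rho_1(e_1,f)\text{ for all }j\ne1,\\ 0&\text{if }\rho_j(e_1,f)<\rho_1(e_1,f)\text{ for some }j.\end{cases}$$

*(iii) Let $N\ge N_T$. There is an absolute constant $K_0$ such that $\tau_j>\min_l\tau_l+B+K_0\varepsilon$ implies $\mathbb P(\hat\alpha_j=0)\to1$.*

*(iv) Let $N_T/N\to\infty$. Then $\mathbb P(\min_j\hat\alpha_j\ge\eta)\to1$ for some $\eta>0$.*

At high temperature the selected source has a simple description. Define the mean cost between *independent* source and target points,
$$\bar c_j=\tau_j+\min_{f\in\mathcal H}\iint c_f\,dp_j\,d\mu_T .$$

**Corollary 1.** *Let $N/N_T\to\infty$. If $\bar c_j>\bar c_1+B^2/(2\varepsilon)$ for all $j\neq1$, then $\mathbb P(\hat\alpha=e_1)\to1$.*

Unless the smallest $\bar c_j$ is tied, the weights are therefore one-hot at every sufficiently high temperature. The feature part of $\bar c_j$ depends on source $j$ only through its total variance and the distance between its mean and the target mean. It favours concentrated sources, whether or not they resemble the target.

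### 3.3 Related work

**Gumbel noise and entropy** Gumbel heterogeneity yields entropic OT in matching markets with infinitely many agents per type and separable noise (Choo and Siow, 2006; Galichon and Salanié, 2022). It does so too when the noise is averaged inside the semi-discrete dual (Taşkesen et al., 2023). The left inequality of Theorem 1 is this classical computation.

The right inequality concerns one draw of the noise per pair, with both marginals enforced exactly. For square assignment problems, the setting of Mena et al. (2018), a version with error $1$ follows from the bound of Hazan and Jaakkola (2012) and the van der Waerden permanent inequality. We know of no earlier version for arbitrary marginals, which reweighting requires.

**Transport in high dimension** Random coding relates exponentially large samples to transport under an information constraint (Saldi et al., 2015; see also Bai et al., 2023). Mordant and Segers (2021) study assignment with independent Gaussian costs. The leading order of the cost is contained in our constant $Z$. The weights are decided by a term that is smaller than the nuisance transport gain by a factor of order $\log n_0$.

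Fatras et al. (2020) observed that minibatch OT behaves like a regularized problem. Our comparison argument adapts Chatterjee's (2005) proof of the Sudakov–Fernique inequality, using lattice programming as in Topkis (1978).

**Weights, potentials and shrinkage** Bigot et al. (2022) bound the excess risk of transport-based mixture weights. González-Sanz et al. (2026) obtain rates and a limit law for empirical potentials. Both work in fixed dimension.

It is known that entropic OT favours concentrated distributions (Rigollet and Weed, 2018; Feydy et al., 2019), as do distance-based rules in high dimension (Hall et al., 2005). Theorems 2 and 3 connect these two effects for unregularized OT, with the exact temperature and threshold.

## 4 Examples

**A perfect source is discarded** Take $\beta=1$, $L=0$, $\tau=0$ and $N/N_T\to\infty$. The signal is $0$ in source 1, and uniform on $\{-1,1\}$ in source 2 and in the target. Source 2 has exactly the target's feature distribution, so the population solution of (2) is $e_2$.

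At $\alpha=e_1$, the potential $\psi$ takes the same value at $\pm1$. Hence $\varphi(u)=u^2-\varepsilon\log\cosh(2u/\varepsilon)$ up to a constant, and
$$\rho_2-\rho_1=1-\varepsilon\log\cosh(2/\varepsilon).$$
With $q=e^{1/\varepsilon}$, this is positive exactly when $q^3<q^2+q+1$, that is, when $q<q_*\approx1.839$. Suppose that $\log N_T/\|\Sigma\|_F^2\to\lambda\in(0,\infty)$. Theorem 3(ii) gives
$$\mathbb P(\hat\alpha_2=0)\to\begin{cases}1&\text{if }\lambda<\lambda_*,\\0&\text{if }\lambda>\lambda_*,\end{cases}\qquad \lambda_*=2(\log q_*)^2\approx0.743 .$$

**Equal sample sizes** Take $N=N_T$ and isotropic nuisance. Then $\varepsilon/(\beta\operatorname{tr}\Sigma)\sim\sqrt{2/(d\log N)}$. By Theorem 3(iii), a source gets weight exactly zero once its nuisance variance exceeds that of another source by a relative amount $K/\sqrt{d\log N}$. Here $K$ depends only on $B/\varepsilon$, and the signal distributions are arbitrary.

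## 5 Conclusion

In the nuisance model, MSDA-WJDOT solves an entropic problem whose temperature decreases only like $1/\sqrt{\log n_0}$. One-hot weights can result from this implicit regularization, so they are not by themselves evidence that one source suffices.

We do not claim that the Caltech-Office features follow this model. The results assume Gaussian nuisance that the classifier ignores. For comparable sample sizes they bracket the objective and give a sufficient condition for sparsity, and the exact threshold remains open.

# Supplementary Material

Sections A.1 to A.4 prove Theorems 1 to 3 and Corollary 1. The Slepian, Hanson–Wright and VC inequalities can be found in Vershynin (2018). The letter $K$ denotes constants that may change from line to line.

## A Proofs

It is convenient to maximize rewards. For an $R\times n$ matrix $r$, let
$$V(r)=\max_{\pi\in\Pi(m,\nu)}\langle r,\pi\rangle=\min\Big\{\sum_i m_iv_i-\sum_k\nu_kw_k:\ v_i-w_k\ge r_{ik}\Big\}.\tag{3}$$
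Given $w$, the best choice is $v_i=\max_k(r_{ik}+w_k)$. Changing the entries of row $i$ by at most $t$ changes $V$ by at most $m_it$. Optimal dual vectors can be chosen with oscillation at most $\operatorname{osc}(r)$, so $V$ is $\operatorname{osc}(r)$-Lipschitz in $(m,\nu)$ for the $\ell_1$ norm.

The entropic semi-dual formula reads
$$\min_w S(w)=\mathrm{Ent}(\nu)-W^1_C(m,\nu),\qquad S(w)=\sum_im_i\log\sum_ke^{w_k-C_{ik}}-\sum_k\nu_kw_k .\tag{4}$$

### A.1 Proof of Theorem 1

By continuity, we may assume that the masses are positive and generic. Every vertex of $\Pi(m,\nu)$ is then supported on a spanning tree of the complete bipartite graph. Put $r=G-C$, so that $W_{C-G}=-V(r)$.

The variable $\max_k(G_{ik}+b_k)-\log\sum_ke^{b_k}$ is standard Gumbel for every $b$. Inserting a minimizer of $S$ in (3) gives $\mathbb EV\le\min S+\gamma$. This is the left inequality.

Almost surely the optimal vertex is unique. Call its tree $T$. On the tree of any vertex, the equations $v_i-w_k=r_{ik}$ and $w_n=0$ define a linear bijection, with determinant $\pm1$, between the rewards on the tree and $(v,w)$. That vertex is optimal exactly when $r_{ik}\le v_i-w_k$ off the tree.

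Set $P_{ik}=e^{w_k-v_i-C_{ik}}$. At the point $v_i-w_k$, the variable $r_{ik}$ has distribution function $e^{-P_{ik}}$ and density $P_{ik}e^{-P_{ik}}$. The joint density of the optimal $(T,v,w)$ is therefore
$$\prod_{(i,k)\in T}P_{ik}\ \cdot\ \exp\Big(-\sum_{i,k}P_{ik}\Big).\tag{5}$$

Let $d_i$ be the degree of row $i$ in $T$, and let $\Gamma_i=\sum_kP_{ik}$. As a function of $v_i$, (5) is proportional to $\Gamma_i^{d_i}e^{-\Gamma_i}$, and $|dv_i|=d\Gamma_i/\Gamma_i$. So, given $(T,w)$, the $\Gamma_i$ are independent $\mathrm{Gamma}(d_i)$ variables. Moreover,
$$V=S(w)-\sum_im_i\log\Gamma_i,\qquad \mathbb E[\log\Gamma_i\mid T]=-\gamma+\sum_{l=1}^{d_i-1}\frac1l\le-\gamma+d_i-1 .$$
A spanning tree has $R+n-1$ edges, so $\sum_i(d_i-1)=n-1$. Hence $\mathbb EV\ge\min S+\gamma-(n-1)\max_im_i$. ∎

### A.2 Proof of Theorem 2

Let $\xi$ be standard normal and $\Lambda(x)=-\log\mathbb P(\xi>x)$. Then $0<\Lambda''<1$ (Sampford, 1953), and $\Lambda'(x)\sim x\sim\sqrt{2\Lambda(x)}$ as $x\to\infty$. Define $a$ by $\Lambda(a)=\log n$, and put $s=\Lambda'(a)$. Both are asymptotic to $\sqrt{2\log n}$.

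A *$\delta$-row* is a vector $(s(X_k-a))_{k\le n}$, where $X$ is centered Gaussian and its covariance differs from the identity by at most $\delta$ in each entry. We write $g^\circ$ for a vector or matrix with independent entries distributed as $s(\xi-a)$.

**Lemma 1.** *Fix $A$ and $J$. Suppose that $n\le R$, $0\le C_{ik}\le A$, $m_i\le J/R$ and $\nu_k\le J/n$. Uniformly in these data, as $n\to\infty$,*
$$-o(1)\le\gamma-W_C^1(m,\nu)-\mathrm{KL}(\nu\,\|\,\mathrm{unif})-\mathbb EV(g^\circ-C)\le n\max_im_i+o(1).$$

*Proof.* Again assume positive generic masses, increasing $J$ slightly if needed. Couple each entry $g^\circ=s(\xi-a)$ with the Gumbel variable $G=-\log(-\log(1-e^{-\Lambda(\xi)}))$, and put $G'=G-\log n$. Then
$$g^\circ\le\Lambda(\xi)-\log n\le g^\circ+\frac{(g^\circ)^2}{2s^2},\qquad G\le\Lambda(\xi),\qquad \Lambda(\xi)\le G+e^{-\Lambda(\xi)}\ \text{ if }\xi\ge0.\tag{6}$$

*Left inequality.* By (6), $g^\circ\le\max(G',-\frac12\log n)+n^{-1/2}$. By (1), $S$ has a minimizer of the form $w_k=\log(n\nu_k)+O(A)$. For $b_k=w_k-C_{ik}$, both $\max_kb_k$ and $\log(\frac1n\sum_ke^{b_k})$ are bounded. Therefore
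$$\mathbb E\max_k(g^\circ_{ik}+b_k)\le\gamma+\log\Big(\frac1n\sum_ke^{b_k}\Big)+o(1).$$
Now use (3), (4) and $\mathrm{Ent}(\nu)-\log n=-\mathrm{KL}(\nu\,\|\,\mathrm{unif})$.

*Right inequality.* Let $\pi$ be the optimal plan for $G-C$. By Theorem 1, it suffices to show that $\mathbb E\langle\pi,G'-g^\circ\rangle\le o(1)$. We first prove
$$\mathbb E\sum_{i,k}\pi_{ik}(G'_{ik})^4\le K.\tag{7}$$

Let $\Gamma'_k=\sum_iP_{ik}$ and $\Gamma=\sum_{i,k}P_{ik}$, and let $d'_k$ be the degree of column $k$. By A.1 and its symmetric version, given $T$, the variables $\Gamma_i,\Gamma'_k,\Gamma$ are Gamma with shapes $d_i,\,d'_k,\,R+n-1$. On $T$ we have $G_{ik}=-\log P_{ik}$. Since $0\le C\le A$, we also have $e^{-2A}\le P_{ik}\Gamma/(\Gamma_i\Gamma'_k)\le e^{2A}$.

The plan $\pi$ is a function of $T$, and $\mathbb E\log^4(\mathrm{Gamma}(t)/t)$ is bounded for $t\ge1$. With $y_k=nd'_k/(R+n-1)$, the left side of (7) is thus at most
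$$K\,\mathbb E\Big[1+\sum_im_i\log^4d_i+\sum_k\nu_k\log^4y_k\Big].$$
The first sum is bounded because $\sum_id_i\le2R$. In the second, the terms with $y_k\ge1$ have bounded total because $\sum_ky_k=n$. For the other terms, $d'_k\ge\nu_k/\max_im_i$ gives $\nu_k\le2Jy_k/n$, and $y\log^4y$ is bounded on $(0,1]$. This proves (7).

For $\xi\ge a$, (6) gives $0\le g^\circ\le G'+1$. For $0\le\xi\le a$, convexity of $\Lambda$ gives $G'\le g^\circ\log(n/2)/(as)\le g^\circ/3\le0$ for large $n$. Hence $G'-g^\circ\le K(1+G'^2)/s^2$ whenever $\xi\ge0$, and these entries contribute $O(1/\log n)$.

For $\xi<0$ we have $G'\le-\log(n/2)$ and $G'-g^\circ\le|g^\circ|$. By (7), these entries have expected $\pi$-mass $O(\log^{-4}n)$. Also $\mathbb E\max_k(g^\circ_{ik})^2=O(\log^2n)$. By Cauchy–Schwarz, they too contribute $O(1/\log n)$. ∎

The next lemma removes independence within rows. Write $M_b(x)=\max_k(x_k+b_k)$ and $\Phi(b)=\mathbb EM_b(g^\circ)$.

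**Lemma 2.** *Let $\delta\le1/2$. If the rows of $g$ are independent $\delta$-rows, then for all $C,m,\nu$,*
$$|\mathbb EV(g-C)-\mathbb EV(g^\circ-C)|\le K\delta\log n .$$
*For a single $\delta$-row $g$, we have $\sup_b|\mathbb EM_b(g)-\Phi(b)|\le K\delta\log n$.*

*Proof.* Fix all rows except row $i$, and let $F(x)$ be the value of $V$ when that row equals $x$. Then $F(x+t\mathbf 1)=F(x)+m_it$.

In (3) we may impose $v_i=0$. The constraints become $w_k\le-x_k$, and $v_l-w_k\ge r_{lk}$ for $l\ne i$. The set of feasible triples $(-x,v,w)$ is closed under coordinatewise maximum and minimum, and the objective is linear. Hence $F$ is submodular:
$$F(x\vee x')+F(x\wedge x')\le F(x)+F(x').$$
After mollification, $\partial_{kl}F\le0$ for $k\neq l$, and $\sum_l\partial_{kl}F=0$.

Let $X,Y$ be independent centered Gaussian vectors, and let $x_0$ be fixed. Gaussian integration by parts gives
$$\frac{d}{dt}\mathbb EF\big(x_0+\sqrt t\,Y+\sqrt{1-t}\,X\big)=-\frac14\sum_{k\ne l}\big[\mathbb E(Y_k-Y_l)^2-\mathbb E(X_k-X_l)^2\big]\,\mathbb E\,\partial_{kl}F .$$
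So larger increments give a larger expectation.

For a $\delta$-row, $\mathbb E(X_k-X_l)^2\in[2-4\delta,2+4\delta]$. Replacing the rows one at a time, we see that $\mathbb EV(g-C)$ lies between its values for independent entries $\sqrt{1-2\delta}\,\xi_{ik}$ and $\sqrt{1+2\delta}\,\xi_{ik}$. Both are within $2\delta s\,\mathbb E\max_k|\xi_k|\le K\delta\log n$ of $\mathbb EV(g^\circ-C)$.

The function $M_b$ is also submodular and commutes with adding constants, so the same argument applies to it. ∎

*Proof of Theorem 2.* In case (a), the rows are the $R=JN$ source points and the columns are the $n=N_T$ target points. Put
$$X_{ik}=\langle z_i,z'_k\rangle/\|\Sigma\|_F,\qquad g=s(X-a),\qquad \varepsilon_n=2\beta\|\Sigma\|_F/s\to\varepsilon .$$

Condition on all signals and on the $z'_k$. The rows of $X$ are independent Gaussian vectors. In source $j$ their covariance has entries $\sigma_j^2\,z_k'^\top\Sigma z'_l/\|\Sigma\|_F^2$.

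By the Hanson–Wright inequality, with probability tending to one, every $z_k'^\top\Sigma z'_l$ is within
$$K\big(\|\Sigma\|\,\|\Sigma\|_F\sqrt{\log n}+\|\Sigma\|^2\log n\big)$$
of its mean $\|\Sigma\|_F^2\mathbf 1_{k=l}$. Also, $\operatorname{tr}\Sigma\ge\|\Sigma\|_F^2/\|\Sigma\|$ gives $\sigma_j^2=1+o(1/\log n)$. On this event, by Definition 2, the rows of $g$ are $\delta$-rows with $\delta\log n\to0$.

The sample means of $\|z\|^2$ have variance $O(\|\Sigma\|_F^2/n_0)=o(1)$. Expanding the squared distance therefore gives
$$\widehat W(\alpha,f)=2\beta\operatorname{tr}\Sigma-2\beta a\|\Sigma\|_F+\sum_j\alpha_j\hat\tau_j-\varepsilon_nV(g-C),\tag{8}$$
where $C_{ik}=c_f(\zeta_i,u'_k)/\varepsilon_n$, and $\hat\tau_j=\tau_j+o_P(1)$ does not depend on $(\alpha,f)$.

By the Efron–Stein inequality over rows, $V(g-C)$ has conditional variance $O(\log^2n/R)$. Its Lipschitz constant in $\alpha$ has expectation $O(\log R)$. Take a net of $\Delta^J$ of mesh $(\log R)^{-2}$, and a fixed, arbitrarily fine net of the costs $c_f$. Chebyshev's inequality on these nets shows that $V$ is within $o_P(1)$ of its conditional mean, uniformly in $(\alpha,f)$.

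Lemmas 1 and 2 express that mean through the entropic cost between the empirical signal distributions. The potentials (1) range over a bounded equicontinuous family. By duality and the uniform law of large numbers, this cost converges to $W^\varepsilon_{c_f}(p_\alpha,\mu_T)$ uniformly in $(\alpha,f)$. Since $\nu$ is uniform, (a) follows with
$$Z=2\beta\operatorname{tr}\Sigma-2\beta a\|\Sigma\|_F-\varepsilon_n\gamma .$$

In case (b), exchange the roles, so that $R=N_T$ and $n=JN$, and condition on the source nuisance. The argument is unchanged, with $\mathrm{KL}(\nu\,\|\,\mathrm{unif})=\mathrm{KL}(\alpha\,\|\,\mathrm{unif})$ and $n\max_im_i=JN/N_T$. ∎

### A.3 Proof of Theorem 3

Let $\bar F(t)=\mathbb P(g^\circ_1>t)$, so that $\bar F(0)=1/n$. Its hazard rate $\kappa(t)=\Lambda'(a+t/s)/s$ is increasing. For large $n$,
$$|\kappa(t)-1|\le|t|/s^2,\qquad \kappa(t)\ge\tfrac12\ \text{ whenever }\bar F(t)\le n^{-1/3}.\tag{9}$$

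We have no bound of constant order on the optimal dual vector. The next two lemmas therefore cover all of $\mathbb R^n$.

**Lemma 3.** *Let $g_1,\dots,g_N$ be i.i.d. $\delta$-rows, with $N\ge n\to\infty$ and $\delta\log n\to0$. There is an absolute constant $K_1$ such that*
$$\sup_{b\in\mathbb R^n}\Big|\frac1N\sum_iM_b(g_i)-\Phi(b)\Big|\le K_1(n/N)^{1/3}+o_P(1).$$

*Proof.* By Lemma 2 we may replace $\Phi(b)$ by $\mathbb EM_b(g)$, where $g$ is one such row. Constants in this proof are absolute.

*Step 1: exponential moments.* Let $q\in[0,2n^{-1/2}]^n$ satisfy $\frac12\le\sum_kq_k\le2$. Put $t_k=\bar F^{-1}(q_k)$ and $Y_q(x)=\max_k(x_k-t_k)$, omitting the indices with $q_k=0$. We claim that
$$\mathbb E\,e^{|Y_q(g)|/8}\le K.\tag{10}$$

For the upper tail, normalize each $X_k$ to a variable $\bar X_k$ of unit variance. This changes $Y_q$ by at most $s\delta\max_k|\bar X_k|$, whose exponential moments of fixed order tend to one. After normalization, a union bound and (9) give $\mathbb P(Y_q>t)\le2e^{-t/2}$ for $t\ge0$.

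For the lower tail, first take independent entries. By (9), $\bar F(t_k-t)\ge q_k\min(e^{t/2},n^{1/6}/2)$ for $t\ge0$. Hence
$$\mathbb P(Y_q(g^\circ)\le-t)\le\exp\big(-\tfrac12\min(e^{t/2},n^{1/6}/2)\big).$$
Keeping a single index with $q_k\ge1/(2n)$ shows that $\mathbb Ee^{-2Y_q(g^\circ)}\le n^K$. These two bounds give $\mathbb Ee^{-Y_q(g^\circ)}\le K$.

Now apply Slepian's inequality to $X$ and to the vector $\big((\operatorname{Var}X_k-\delta)^{1/2}\xi_k+\sqrt\delta\,\xi_0\big)_k$, which has the same variances and larger covariances. It shows that $Y_q(g)$ stochastically dominates
$$Y_q(g^\circ)-s\big(2\delta\max_k|\xi_k|+\sqrt\delta\,|\xi_0|\big).$$
The exponential moments of the subtracted term tend to one. Cauchy–Schwarz, applied to each tail, gives (10).

*Step 2: truncation.* Given $b$, let $I$ index its $\lceil\sqrt n\rceil$ largest entries. Set $b'_k=\min(b_k,\min_Ib)$ and $M^I(x)=\max_{k\in I}(x_k+b_k)$. Choose $t_b$ so that the numbers $q_k=\bar F(t_b-b'_k)$ sum to one. The largest $q_k$ is attained at least $\sqrt n$ times, so $q_k\le n^{-1/2}$. Moreover,
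$$M_b=M^I\vee(t_b+Y_q).$$

Round $q$ down and up to multiples of $1/(2n)$. The resulting vectors $q^\pm$ satisfy the conditions of Step 1, and $Y_{q^-}\le Y_q\le Y_{q^+}$. There are at most $\binom{4n}{n}\le16^n$ such vectors.

For $\ell\ge1$, (10) gives $\mathbb E\exp((|Y_{q^\pm}|-\ell)_+/8)\le1+Ke^{-\ell/8}$. By Chernoff's bound and a union bound, with probability at least $1-e^{-n}$,
$$\sup_b\frac1N\sum_i(|Y_q(g_i)|-\ell)_+\le K(e^{-\ell/8}+n/N).$$
The same bound holds for the expectation. Up to this error, we may therefore clip $Y_q$ to $[-\ell,\ell]$. This replaces $M_b$ by
$$\operatorname{clip}_{[t_b-\ell,\,t_b+\ell]}(M_b)+(M^I-t_b-\ell)_+ .\tag{11}$$

*Step 3: the two terms of (11).* The sublevel sets of $M_b$ are lower orthants of $\mathbb R^n$, a class of VC dimension $n$. With probability tending to one, the empirical and true probabilities of all orthants differ by at most $K\sqrt{n/N}$. Integrating over levels, the first term of (11) has deviation at most $K\ell\sqrt{n/N}$.

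For the second term, project the rows onto the cube $[-K\log N,K\log N]^n$. For large $K$, this changes no sample row with probability tending to one, and changes expectations by $o(1)$. On the cube the term has oscillation $O(\log N)$.

Its sublevel sets are orthants that constrain only $\lceil\sqrt n\rceil$ coordinates. These have at most $(n(2N+1))^{\lceil\sqrt n\rceil}$ traces on $2N$ points. The deviation is thus $O_P\big(\log N\,(\sqrt n\log N/N)^{1/2}\big)=o_P(1)$.

Taking $\ell=(N/n)^{1/6}$ completes the proof. ∎

**Lemma 4.** *Let $w\in\mathbb R^n$ depend on $n\to\infty$. Choose $t$ so that the numbers $q_k=\bar F(t-w_k)$ sum to one. Put $I=\{k:q_k>(\log n)/n\}$ and $\theta=\sum_{k\in I}q_k$. For fixed $A$ and large $n$, the following hold uniformly over $\|h\|_\infty\le A$.*

*(a) $\Phi(w+h)-\Phi(w+h-\mathbf 1_I)\ge\theta/K$, where $K$ depends only on $A$.*

*(b) If $\theta\to0$, then $\Phi(w+h)-\Phi(w)=\log\sum_kq_ke^{h_k}+o(1)$.*

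*Proof.* (a) The event $\max_{k\notin I}(g^\circ_k+w_k)\le t$ has probability $\prod_{k\notin I}(1-q_k)\ge e^{-2}$. For $k\in I$ we have $t-w_k<0$, and $\kappa\le2$ on $(-\infty,s^2]$. So the independent event $\max_{k\in I}(g_k^\circ+w_k)>t+2A+1$ has probability at least $1-\exp(-e^{-4A-2}\theta)$.

When both events occur, $M_{w+h}-M_{w+h-\mathbf 1_I}=1$. This difference is always nonnegative, which proves (a).

(b) Take any sequence of vectors $h$, fix $x\in\mathbb R$, and consider the numbers $\bar F(t+x-w_k-h_k)$. There are three cases.

- If $1/(n\log n)\le q_k\le(\log n)/n$, then $|t-w_k|\le2\log\log n$. By (9), the number equals $q_ke^{h_k-x}(1+o(1))$.
- If $k\in I$, the number is $O(q_k)$. These indices contribute $O(\theta)$ in total.
- If $q_k<1/(n\log n)$, the number is $O(1/(n\log n))$, by monotonicity.

The numbers thus sum to $e^{-x}\sum_kq_ke^{h_k}+o(1)$, and the largest tends to zero. It follows that $M_{w+h}(g^\circ)-t-\log\sum_kq_ke^{h_k}$ converges in law to a standard Gumbel variable. So does $M_w(g^\circ)-t$.

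The difference of these two variables is bounded by $2A$. In any joint limit law it has mean zero, because the two marginals are equal and integrable. Its expectation therefore tends to zero. ∎

*Proof of Theorem 3.* For (i) to (iii), use the notation of Theorem 2(a), with $n=N_T$. For $f=\hat f$ and $\bar w=\frac1n\sum_kw_k$, define
$$\widehat\Psi_j(w)=\frac1N\sum_{i\in\text{source }j}\max_k(g_{ik}+w_k-C_{ik})-\bar w-\frac{\hat\tau_j}{\varepsilon_n}.$$
By (3) and (8), $\hat\alpha$ maximizes $\min_w\sum_j\alpha_j\widehat\Psi_j(w)$. The functions $\widehat\Psi_j$ are convex, and coercive modulo constants. The minimax theorem gives a vector $\hat w$ such that
$$\hat w\ \text{minimizes}\ \sum_j\hat\alpha_j\widehat\Psi_j,\qquad \hat\alpha_j>0\ \Longrightarrow\ \widehat\Psi_j(\hat w)=\max_l\widehat\Psi_l(\hat w).\tag{12}$$

*(iii)* Lemma 3 and $0\le c_f\le B$ give
$$\widehat\Psi_j(\hat w)-\widehat\Psi_l(\hat w)\le(\tau_l-\tau_j+B)/\varepsilon+2K_1+o_P(1).$$
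The claim follows from (12), with $K_0=2K_1$.

*(i)* Define
$$\Psi_j(w)=\int\Phi\Big(\big(w_k-c_{\hat f}(\zeta,u'_k)/\varepsilon\big)_k\Big)\,dp_j(\zeta)-\bar w-\frac{\tau_j}{\varepsilon}.$$
Partition the range of $\zeta$ into finitely many cells on which every $c_f(\cdot,u')$ varies by at most $\eta$. The cell frequencies converge, so each cell of positive $p_j$-mass contains $\gg n$ points of source $j$.

Apply Lemma 3 within each cell. The integrand above varies by at most $B/\varepsilon$ between cells, so the errors in the frequencies are negligible. Letting $\eta\to0$ gives
$$\sup_w|\widehat\Psi_j(w)-\Psi_j(w)|=o_P(1).\tag{13}$$

Every subsequence has a further subsequence along which, almost surely, the errors in (13) and in Theorem 2 vanish and the empirical target signal distribution converges to $\mu_T$. Fix such an outcome, and suppose that $\hat\alpha_j>0$ infinitely often. It suffices to derive a contradiction.

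Let $q,I,\theta$ be associated with $\hat w$ as in Lemma 4. By compactness, we may assume that $\hat\alpha_j>0$ throughout, and that
$$\hat\alpha\to\alpha,\qquad c_{\hat f}\to c_f\ \text{ uniformly},\qquad \sum_kq_k\delta_{u'_k}\to Q\ \text{ weakly}.$$
By Theorem 2(a), $(\alpha,f)$ minimizes $\mathcal E$. By (12) and (13), $\hat w$ minimizes $\Psi=\sum_l\hat\alpha_l\Psi_l$ up to $o(1)$.

Since $|I|\le n/\log n$, Lemma 4(a) gives
$$o(1)\ge\Psi(\hat w)-\Psi(\hat w-\mathbf 1_I)\ge\theta/K-1/\log n .$$
Thus $\theta\to0$, and Lemma 4(b) applies.

Let $h$ be a continuous function of the signal. Comparing $\hat w$ with $(\hat w_k+h(u'_k))_k$ and passing to the limit, we obtain
$$\int\log\frac{\int e^{h-c_f/\varepsilon}\,dQ}{\int e^{-c_f/\varepsilon}\,dQ}\;dp_\alpha-\int h\,d\mu_T\ \ge\ 0 .$$
The left side vanishes at $h=0$, so its derivative there is zero in every direction. Put $\varphi=-\varepsilon\log\int e^{-c_f/\varepsilon}dQ$. The vanishing derivative says that $e^{(\varphi-c_f)/\varepsilon}\,p_\alpha\otimes Q$ has second marginal $\mu_T$.

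Hence $Q=e^{\psi/\varepsilon}\mu_T$, with $\psi$ given by the second equation of (1). So $(\varphi,\psi)$ solves (1), and $\varphi=\varphi_{\alpha,f}$ up to a constant. Lemma 4(b) and (13) now give, for every $l$,
$$\widehat\Psi_j(\hat w)-\widehat\Psi_l(\hat w)\to-\big(\rho_j(\alpha,f)-\rho_l(\alpha,f)\big)/\varepsilon .$$
By assumption this limit is negative for some $l$, which contradicts (12).

*(ii)* The function $\mathcal E$ is convex in $\alpha$, and its derivative at $e_1$ towards $e_j$ is $\rho_j-\rho_1$. In the first case $e_1$ is its unique minimizer, and (i) applies to every $j\ne1$. In the second case $e_1$ is not a minimizer, and the claim follows from Theorem 2(a).

*(iv)* By Theorem 2(b), $\widehat W-Z$ converges uniformly in probability to $\mathcal E+\varepsilon\,\mathrm{KL}(\cdot\,\|\,\mathrm{unif})$. The first term is Lipschitz in $\alpha$. At any boundary point of $\Delta^J$, the second has derivative $-\infty$ towards the center. The minimizers of the limit therefore form a compact set on which all weights are positive. ∎

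### A.4 Proof of Corollary 1

Let $(\alpha,f)$ minimize $\mathcal E$, with potentials $(\varphi,\psi)$. The function $\psi-c_f(\zeta,\cdot)$ has oscillation at most $2B$. Hoeffding's lemma applied to (1) gives
$$\varphi(\zeta)\ge\int\big(c_f(\zeta,\cdot)-\psi\big)\,d\mu_T-\frac{B^2}{2\varepsilon}.$$
If source $j$ has the smallest score, then
$$\bar c_j-\frac{B^2}{2\varepsilon}\le\rho_j+\int\psi\,d\mu_T\le\sum_l\alpha_l\rho_l+\int\psi\,d\mu_T=\mathcal E(\alpha,f)\le\bar c_1 .$$
The last inequality uses the product coupling at $e_1$. By assumption this forces $j=1$, so Theorem 3(i) applies to every other source. ∎
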